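\documentclass{amsart}
\usepackage{amssymb,amsmath,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\ep}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Probabilistic Robustness Analysis at Small Risks]
{Probabilistic Robustness Analysis at Small Risks --- Polynomial-Time Algorithms for a Fixed Number of Uncertainty Blocks}
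\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Direct sampling needs about $1/R$ simulations to detect a risk of size $R$. We show that, for a standard class of uncertain linear systems, the cost can be made polynomial in $\ln(1/R)$. Consider a linear fractional model with a fixed number of constant uncertainty blocks, uniformly distributed in spectral norm balls of radius $r$. The blocks may be real or complex, full or repeated scalar, and of any size. The requirement is stability, with or without an $H_\infty$ bound. We give a randomized algorithm which, with probability $1-\delta$, determines the risk $R(r)$ within $\ep R(r)+2^{-b}$ for all $r\in(0,\infty)$ at once. Its running time is polynomial in the size of the model, $b$, $1/\ep$ and $\ln(1/\delta)$.

The main step is deterministic: in the same models, the expected number of unstable poles can be computed to $b$ bits in polynomial time. The degrees of our polynomial bounds are large and depend on the number of blocks. When that number is unrestricted, the problem is NP-hard.
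\end{abstract}

\maketitle

\section{Introduction}

Worst-case robustness analysis is NP-hard \cite{BYDM} and can be very conservative. Probabilistic analysis asks instead for the proportion $\mathbb{P}(r)$ of the uncertainty set $\cB_r$ on which a requirement holds. We call
\[
R(r)=1-\mathbb{P}(r)
\]
the {\it risk} at radius $r$. Barmish, Lagoa and Tempo \cite{BLT} showed that the {\it robustness function} $\mathscr{P}(r)=\inf_{0<\rho\le r}\mathbb{P}(\rho)$ bounds the probability of success under every radially symmetric, non-increasing density on $\cB_r$.

Chen, Zhou and Aravena \cite{CZA} argued that designs should be compared by the whole graph of this function, and in particular by the way it rolls off. They pointed out that the probabilistic approach escapes the hardness of the worst case only if this graph can be computed in polynomial time. They proved that, in dimension $d$, the radii in $[a/\lambda,a]$ together cost on average less than $1+d\ln\lambda$ times as many simulations as a single radius.

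Their guarantee concerns the absolute error. With direct sampling \cite{CDT,CZA}, even a single radius needs on the order of $1/R(r)$ simulations before one violation is seen. Over a wide range of radii beyond the deterministic margin, $R(r)$ can be exponentially small in the size of the system. The cost is thus exponential on the part of the curve that matters most for highly reliable designs.

Other known methods do not close this gap. Branch and bound for probabilistic $\mu$ \cite{KP,TRB} subdivides the parameter space, and has no bound polynomial in $d$. High-precision algorithms for semi-algebraic volumes \cite{LMS} have no such bound either. The random walk method of \cite{DFK} needs convexity, which the set of destabilizing uncertainties lacks. We know of no earlier algorithm with a relative error guarantee and a cost polynomial in both $d$ and $\ln(1/R)$, even for one full block.

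In this paper we give such an algorithm for stability and $H_\infty$ performance of linear fractional models with any fixed number of spectral norm bounded blocks. The sizes of the blocks are arbitrary, and so are $d$ and the order of the system. Our main result, Theorem \ref{curve}, produces a function $\wh R$ such that, with probability at least $1-\delta$,
\[
|\wh R(r)-R(r)|\le \ep R(r)+2^{-b}\qquad\text{for all } r\in(0,\infty),
\]
{\it in time polynomial in the size of the model, $b$, $1/\ep$ and $\ln(1/\delta)$}. Unlike direct sampling, the algorithm needs the matrices of the model. It is a result on complexity: the exponents are far too large for the algorithm to be run as it stands.

The idea is to count offending eigenvalues. Their expected number is within a polynomial factor of the risk. We reduce it to integrals whose dimension depends only on the number of blocks, and compute these to exponential precision. The same computation then steers a sampler into the violating set.

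Several ingredients have predecessors. Sampling in proportion to the number of violations and dividing by that number is the device of Karp, Luby and Madras \cite{KLM}; a continuous version appears in \cite{ABL}. Sampling by conditional counts goes back to \cite{JVV}. Trading a large Haar integral for a small one is the principle of Zirnbauer's color-flavor transformation \cite{Z}. The closest applications of it are by Fyodorov and Khoruzhenko \cite{FK} and Wei and Fyodorov \cite{WF}, who use regularized determinants to study a fixed matrix times one Haar unitary matrix. For worst-case questions, the tractability of a fixed number of quadratic constraints is due to Barvinok \cite{Bar} and Grigoriev and Pasechnik \cite{GP}.

Section \ref{modelS} sets up the model. Section \ref{meanS} computes the expected number of violations, and Section \ref{sampleS} describes the sampler. Section \ref{errorS} controls the error over all radii. Section \ref{hardS} explains why the number of blocks must be restricted. Proofs are given in the appendices.

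\section{The Cost of Small Risks}\label{modelS}

Take a complex $30\times30$ uncertainty $\Delta$, the size considered in \cite{CZA}, and the system $\dot x=(-1+\Delta_{11})x$. The deterministic margin is $1$. For $\Delta$ uniform in the spectral norm ball of radius $r>1$, the entry $\Delta_{11}/r$ is distributed as an entry of a Haar unitary matrix of order $60$ (see Section \ref{coordS}). Hence
\[
0<R(r)\le \Pr\{|\Delta_{11}|\ge1\}=(1-r^{-2})^{59}.
\]
At $r=\sqrt2$ the risk is below $2\times10^{-18}$. Direct simulation cannot tell this system from one that is stable on the whole ball.

We now fix the model. The uncertainty $\Delta=(\Delta_1,\Delta_2,\dots)$ consists of constant blocks. Each block is either a full rectangular matrix over $\K$ or a repeated scalar $\xi I$ with $\xi\in\K$. The field $\K$ is $\mathbb{R}$ or $\mathbb{C}$ and may vary from block to block. We put $\cB_r=\{\Delta:\max_j\|\Delta_j\|\le r\}$, with the spectral norm, and write $d$ for its real dimension.

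The data of a problem describe an $n\times n$ linear fractional transformation
\begin{equation}\label{lft}
F(\Delta)=F_0+F_1\bD(I-F_2\bD)^{-1}F_3 .
\end{equation}
Here $F_0,\dots,F_3$ have entries in $\Q(\ii)$. The matrix $\bD$ is block diagonal with $k$ diagonal blocks, each equal to some $\Delta_j$ or $\Delta_j^*$, and every $j$ occurs. The matrix $F(\Delta)$ is defined outside a null set.

Let $\nu(F)$ be the number of eigenvalues of $F$ in the closed right half plane, with multiplicity. The data also include an integer $\nu_0\ge0$, and we assume that $\nu(F(\Delta))\ge\nu_0$ almost everywhere. The {\it number of violations} is
\[
N(\Delta)=\nu(F(\Delta))-\nu_0\in\{0,1,\dots,n\},
\]
and the requirement is $N(\Delta)=0$. Two cases are of main interest.

\begin{description}
\item[(i) Stability] Take the closed-loop state matrix for $F$, and $\nu_0=0$.

\item[(ii) Stability and $H_\infty$ norm below $\gamma$] Let the closed-loop matrices $A,B,C,D$ be linear fractional in $\Delta$, let $\gamma>\|D(0)\|$ be rational, and put $\Xi=\gamma^2I-D^*D$ and
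\[
H=\begin{bmatrix}A+B\Xi^{-1}D^*C&B\Xi^{-1}B^*\\-C^*(I+D\Xi^{-1}D^*)C&-(A+B\Xi^{-1}D^*C)^*\end{bmatrix}.
\]
The requirement holds exactly when $A$ is Hurwitz, $\Xi>0$, and $H$ has no imaginary eigenvalue \cite[Chapter 4]{ZDG}. Let $\nu_0$ be the order of $A$. The spectrum of $H$ is symmetric about the imaginary axis, so $\nu(H)\ge\nu_0$, with equality exactly when no eigenvalue is imaginary. Thus we may take $F=\diag(A,-\Xi,H)$. The usual rules for sums, products, adjoints and inverses \cite[Chapter 10]{ZDG} bring $F$ to the form (\ref{lft}), and they multiply the number of blocks by at most an absolute constant.
\end{description}

Running time means the number of bit operations. The {\it size} of a problem is the length of its data, including any given radius, with matrices and polynomials written out densely.

\section{Expected Number of Violations}\label{meanS}

Let $M(r)=\E[N(\Delta)]$ for $\Delta$ uniform on $\cB_r$. Since $N$ is an integer between $0$ and $n$,
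\begin{equation}\label{sandwich}
M(r)/n\le R(r)\le M(r).
\end{equation}
By the argument principle, $M(r)$ is an average of ratios of determinants. We begin with a general result on such averages.

Fix an integer $c$. Let $t$ be a vector of at most $c$ real variables, ranging over a rational box $T$ with sides in $[-1,1]$. Let $\cA$ be the ring of polynomials in $t$ over $\Q(\ii)$ divided by powers of $\prod_i(1+t_i^2)$. Let $V=(V_j)$ consist of at most $c$ independent Haar matrices from groups $SO(m_j)$ or $U(m_j)$. A {\it $c$-determinant} is a function
\begin{equation}\label{cdet}
\det\Big(X_0+\sum_{i=1}^cX_iU_iY_i\Big),
\end{equation}
where each $U_i$ is some $V_j$ or $\overline{V_j}$, and the $X_i$ and $Y_i$ are matrices over $\cA$. The orders of all these matrices are unrestricted.

\begin{theorem}\label{ratio}
Fix $c$. Let $P$ and $Q$ be $c$-determinants with $|Q|\ge2^{-b}$ for all $t\in T$ and all $V$. Then $\int_T\E[P/Q]\,dt$ can be computed within $2^{-b}$, deterministically, in time polynomial in $b$ and the size of the data.
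\end{theorem}

Appendix A contains the proof. Its key point is that a Gaussian integral for $1/Q$ depends on each $V_j$ only through the images of a few vectors. Against such a function, the numerator can be replaced by a polynomial of bounded degree.

\begin{theorem}\label{mean}
Fix $k$. For rational $r>0$, the number $M(r)$ can be computed within $2^{-b}$, deterministically, in time polynomial in $b$ and the size of the problem.
\end{theorem}

Appendix B contains the proof. With (\ref{sandwich}), the theorem gives upper and lower bounds on the risk that differ by a factor $n$, apart from the error $2^{-b}$. These bounds hold with certainty.

\section{New Techniques of Sampling}\label{sampleS}

To remove the factor $n$, let $\Delta^\star$ have density $N(\Delta)/M(r)$ with respect to the uniform distribution on $\cB_r$. Then
\begin{equation}\label{KL}
R(r)=M(r)\,\E\big[1/N(\Delta^\star)\big].
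\end{equation}
The variable $1/N(\Delta^\star)$ lies in $[1/n,1]$ however small the risk is. We generate $\Delta^\star$ one coordinate at a time. For this we need coordinates in which conditioning leaves only a bounded number of Haar matrices.

\subsection{Coordinates}\label{coordS}

Take $r=1$, consider a full $p\times q$ block, and let $\beta=\dim_{\mathbb{R}}\K$. The $p\times q$ corner of a Haar orthogonal or unitary matrix of order $m\ge p+q$ has density proportional to $\det(I-\Delta\Delta^*)^{\beta(m-p-q+1)/2-1}$ on the unit ball \cite[(3.10)]{For}. So the corner is uniform for $m=p+q+1$ in the real case and $m=p+q$ in the complex case. Since $q<m$, we may use $SO(m)$ in place of $O(m)$.

Let $K_l$ and $K_l'$ denote independent Haar matrices on the subgroup that fixes the first $l-1$ coordinates. If $\beta(m-l)\ge2$, then in distribution
\begin{equation}\label{hurwitz}
K_l=K_{l+1}\Theta_lK'_{l+1}.
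\end{equation}
Here the independent rotation $\Theta_l$ acts on coordinates $l,l+1$ as $\left[\begin{smallmatrix}x&-y\\y&\bar x\end{smallmatrix}\right]$, where $x$ is a coordinate of a uniform unit vector in $\K^{m-l+1}$ and $y=\sqrt{1-|x|^2}$. Indeed, $K_{l+1}\Theta_le_l$ is uniform on that sphere, and $K'_{l+1}$ is Haar on the stabilizer of $e_l$. This is the classical subgroup construction \cite{DS}.

The rotations have rational coordinates. The point $\zeta(t')=(1+\ii t')^4/(1+t'^2)^2$ is uniform on the unit circle when $t'\in[-1,1]$ has density proportional to $1/(1+t'^2)$. Put
\[
y=\frac{1-t^2}{1+t^2},\qquad
x=\frac{2t}{1+t^2}\quad(\K=\mathbb{R}),\qquad
x=\frac{2t\,\zeta(t')}{1+t^2}\quad(\K=\mathbb{C}),
\]
with $t\in[-1,1]$ and $t\in[0,1]$, respectively. The density of $t$ is then proportional to $t^{\beta-1}y^{\beta(m-l)-1}(1+t^2)^{-\beta}$.

Let $J_p=[I_p\ \ 0]$ and $Z_i=\Theta_{i+p-1}\cdots\Theta_{i+1}\Theta_i$, with fresh rotations for each $i$. Then $J_pZ_1\cdots Z_qJ_q^\top$ is uniform on the unit ball. Given $Z_1,\dots,Z_{i-1}$ and the $a$ rightmost factors of $Z_i$, where $1\le a\le p$, it is distributed as
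\begin{equation}\label{stage}
J_pZ_1\cdots Z_{i-1}\;K_{i+a}\;\Theta_{i+a-1}\cdots\Theta_i\;K'_{i+1}\,J_q^\top .
\end{equation}
To check both statements, start from $J_pK_1J_q^\top$, which has this form by (\ref{hurwitz}). If $a<p$, expand $K_{i+a}$ by (\ref{hurwitz}). Its right factor commutes with $\Theta_{i+a-1}\cdots\Theta_i$ and is absorbed by $K'_{i+1}$. If $a=p$, delete $K_{i+p}$, since only the first $i+p-1$ columns of $J_pZ_1\cdots Z_{i-1}$ can be nonzero. Then expand $K'_{i+1}$ if $i<q$, and use $K'_{q+1}J_q^\top=J_q^\top$ if $i=q$.

A real scalar block is its own coordinate. A complex one is $t\zeta(t')$, where $t\in[0,1]$ has density $2t$. Listing the blocks in turn, and the rotations in the order above, we obtain independent coordinates $t_1,\dots,t_d$ for the uniform distribution on $\cB_1$. The map from these coordinates to $\Delta$ is rational and has bounded partial derivatives.

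\subsection{Sampling Algorithm}

For a box $v$ in the space of coordinates, let $w(v)$ be the expectation of $N$ times the indicator of $v$.

\begin{description}
\item[Initialization] Compute $\wh M$ within $\ep2^{-b}/12$ of $M(r)$. If $\wh M\le2^{-b-1}$, return $0$.

\item[Sample generation] Start from the whole box. For $i=1,\dots,d$, halve the range of $t_i$ a number $h$ of times. Each time, choose one half $v$ with probability proportional to an approximation of $w(v)$. Return the uncertainty $\wh\Delta$ at the center of the final box.

\item[Estimation] Generate $\lceil27n\ep^{-2}\ln(4/\delta)\rceil$ samples. Return $\wh R$, equal to $\wh M$ times the average of $1/N(\wh\Delta)$. Use the value $1$ for a sample at which $N$ is undefined or not positive.
\end{description}

\begin{theorem}\label{single}
Fix $k$. Let $r>0$ be rational and $\ep,\delta\in(0,1)$. The following hold for suitable $h$ and suitable approximations of $w$.
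\begin{description}
\item[(I)] With probability at least $1-\delta$, we have $|\wh R-R(r)|\le\ep R(r)+2^{-b}$. The time is polynomial in the size, $b$, $1/\ep$ and $\ln(1/\delta)$.

\item[(II)] Suppose $R(r)\ge2^{-b}$. In time polynomial in the size and $b$, one can generate a rational $\wh\Delta\in\cB_r$, coupled with a uniform point $\Delta^\circ$ of the violating subset of $\cB_r$, such that with probability at least $1-2^{-b}$ the point $\wh\Delta$ violates the requirement and lies within $2^{-b}$ of $\Delta^\circ$.
\end{description}
\end{theorem}

Appendix C gives the choices and the proof. Statement (II) allows one to inspect typical failures that direct simulation would almost never produce.

\section{Error Control over All Radii}\label{errorS}

The grids of \cite{CZA} have a number of points inversely proportional to the absolute tolerance, which is now $2^{-b}$. We use an adaptive grid instead. We also show that the risk is nearly constant at both ends of $(0,\infty)$, so that no range of radii needs to be chosen.

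\begin{theorem}\label{curve}
Fix $k$ and let $\ep,\delta\in(0,1)$. There is a randomized algorithm, running in time polynomial in the size of the problem, $b$, $1/\ep$ and $\ln(1/\delta)$, which returns a piecewise rational function $\wh R$ such that
\[
\Pr\big\{|\wh R(r)-R(r)|\le\ep R(r)+2^{-b}\ \text{ for all } r>0\big\}\ge1-\delta .
\]
\end{theorem}

Appendix D contains the proof. On the event in the theorem, we have two consequences.
\begin{description}
\item[(a)] The function $\sup_{\rho\le r}\wh R(\rho)$ approximates $1-\mathscr{P}(r)$ in the same sense, for all $r>0$.

\item[(b)] Let $\rho(\alpha)=\sup\{r:\mathscr{P}(r)\ge1-\alpha\}$ be the probabilistic robustness margin at risk level $\alpha$. Take $\ep<1/4$ and $2^{-b}\le\ep\alpha$. The margin read from $\wh R$ then lies between $\rho((1-4\ep)\alpha)$ and $\rho((1+4\ep)\alpha)$. The cost is polynomial in $\ln(1/\alpha)$.
\end{description}

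For the classical stability radius model, the term $2^{-b}$ can be removed at any given radius.

\begin{theorem}\label{fpras}
Fix $k$. Consider the stability of $A+B\diag(\Delta_1,\dots,\Delta_k)C$, where $A$ is Hurwitz, at a rational radius $r$. Then either $R(r)=0$, or $\ln(1/R(r))$ is bounded by a polynomial in the size. Consequently $R(r)$ has a fully polynomial randomized approximation scheme.
\end{theorem}

Appendix E contains the proof.

\section{The Difficulties of Many Blocks}\label{hardS}

The number of blocks is the only dimension of the model that we have restricted. Under standard complexity assumptions, the restriction cannot be dropped.

\begin{theorem}\label{hard}
The problem of deciding whether a graph has a clique of size $k$ reduces in polynomial time to estimating $R(r)$ within $R(r)/2+2^{-b}$, with $b$ in unary, for the stability of a first-order system with $k$ repeated real scalar blocks.
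\end{theorem}

Appendix F contains the proof. Thus the problem is NP-hard when $k$ is part of the input. Moreover, a running time of the form $f(k)$ times a fixed polynomial would give a randomized algorithm of that form for the clique problem.

\section{Conclusion}

For stability and $H_\infty$ performance with a fixed number of spectral norm bounded blocks, the whole robustness curve can be computed with a small relative error in the risk, down to exponentially small risk levels, in polynomial time. Neither the dimension of the uncertainty nor the rarity of failure makes the problem hard, whereas the number of blocks does. It remains open to lower the exponents to a practical level, first of all for a single block.

\appendix

\section{Proof of Theorem \ref{ratio}}

In the appendices, ``bounded'' means bounded in terms of the fixed constants. The symbol $\poly$ stands for a polynomial in the input size and the number of bits requested. It may change from line to line, and it can be fixed in advance. In a bounded number of variables, determinants, resultants, greatest common divisors, and real solutions of triangular systems to a given precision are computable in polynomial time \cite{BPR}.

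We need four lemmas. The first combines cylindrical decomposition with holomorphic charts, in the spirit of \cite{Yom,BN}. We prove it because we need polynomial dependence on degree, coefficient length and precision together.

\begin{lemma}\label{integ}
Fix $\ell$. Let $A,B\in\Q(\ii)[x_1,\dots,x_\ell]$ with $|B|\ge2^{-b}$ on $[0,1]^\ell$. Let $\sqrt B$ be a continuous branch on this cube which can be evaluated at rational points, to any number of bits, in polynomial time. Then $\int_{[0,1]^\ell}A/\sqrt B$ can be computed within $2^{-b}$ in polynomial time.
\end{lemma}

\begin{proof}
{\it Cells.} Let $q_\ell$ be the real polynomial $|B|^2$. Given a nonzero $q_j\in\Q[x_1,\dots,x_j]$, regard it as a polynomial in $x_j$. Let $p_j\in\Q[x_1,\dots,x_j]$ be squarefree in $x_j$, with roots the half-sums of two, possibly equal, roots of $x_j(x_j-1)q_j$. It is found from a resultant and a greatest common divisor. Let $q_{j-1}$ be the product of the leading coefficients of $q_j$ and $p_j$ and the discriminant of $p_j$. All these polynomials have polynomial size. At a real point with $q_{j-1}\ne0$, the roots of $p_j$ are simple. They include $0$, $1$, the roots of $q_j$, and the real parts of those roots.

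Starting from a point $C_0$, we define connected cells $C_j\subset(0,1)^j$ on which $q_j\ne0$. Over $C_{j-1}$, the roots of $p_j$ in $[0,1]$ are analytic functions. Each pair $\xi<\xi'$ of consecutive ones bounds a cell $C_j$, parametrized by
\[
\phi_j(u)=\big(\phi_{j-1}(u_1,\dots,u_{j-1}),\ \xi+u_j(\xi'-\xi)\big),\qquad u\in(0,1)^j .
\]
There are polynomially many cells $C_\ell$, and they partition the cube up to a null set. The Jacobian of $\phi_\ell$ is the product of the gaps $\xi'-\xi$, hence at most $1$. So it suffices to integrate $f=(A/\sqrt B)\circ\phi_\ell\cdot\det\phi_\ell'$ over $[\theta,1-\theta]^\ell$, for each cell and a suitable $\theta=2^{-\poly}$.

{\it Holomorphic extension.} We claim that for some $\kappa_j=1/\poly$ and every $u\in[\theta,1-\theta]^j$, the map $\phi_j$ extends holomorphically to the polydisc
\[
|z_i-u_i|<\kappa_ju_i(1-u_i),\qquad i\le j,
\]
where its coordinates have modulus at most $2$ and $|q_j\circ\phi_j|\ge2^{-\poly}$.

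This is trivial for $j=0$. Assume it for $j-1$. On the polydisc, the three factors of $q_{j-1}$ have modulus at most $2^{\poly}$, and hence at least $2^{-\poly}$. The roots of $p_j$ are therefore holomorphic there and at most $2^{\poly}$ in modulus. The discriminant shows that any two of them differ by at least $2^{-\poly}$. So the logarithm of such a difference has real part at most $\poly$ in absolute value. By the Borel--Carath\'eodory inequality, we can choose $\kappa_j=1/\poly\le1/10$ so that every difference stays within relative distance $1/10$ of its value at the center.

Let $\zeta$ be a root of $x_jq_j$. At the center, $\re\zeta\le\xi$ or $\re\zeta\ge\xi'$. Accordingly, write
\[
x_j-\zeta=(\xi-\zeta)+z_j(\xi'-\xi)\quad\text{or}\quad
\zeta-x_j=(\zeta-\xi')+(1-z_j)(\xi'-\xi).
\]
The central values $s_1,s_2$ of the two summands satisfy $\re s_1\ge0$ and $s_2\ge\theta2^{-\poly}$. Thus $|s_1+s_2|\ge(|s_1|+s_2)/\sqrt2$. On the polydisc, each summand changes by a relative amount of at most $0.21$. Hence $|x_j-\zeta|\ge0.4s_2$, which gives the lower bound for $q_j$. Taking $\zeta=0$ gives $|x_j|\le1.21$. The claim follows.

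{\it Quadrature.} By the claim, $f$ is holomorphic and $|f|\le2^{\poly}$ on these polydiscs. Cut $[\theta,1-\theta]$ into polynomially many rational intervals, each of half-length at most $4^{-\ell}\kappa_\ell u(1-u)$, where $u$ is its midpoint. On a product of such intervals, the Taylor polynomial of degree $K$ in each variable approximates $f$ within $2^{\poly}4^{-\ell K}$. The product interpolation rule with $K+1$ equispaced nodes per variable is exact for this polynomial. The absolute values of its weights sum to at most $2^{\ell K}$. So a polynomial $K$ suffices. The values of $\phi_\ell$ at the nodes are found by solving for the roots of $p_1,\dots,p_\ell$ in turn. Since $A/\sqrt B$ is $2^{\poly}$-Lipschitz on the cube, polynomially many bits of these values suffice.
\end{proof}

Products and complex conjugates of determinants (\ref{cdet}) are again of that form, with a larger $c$. So are $\det V_j$ and the entries of $V_j$. We abbreviate (\ref{cdet}) as $\det(X_0+XUY)$, with $U=\diag(U_1,\dots,U_c)$.

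\begin{lemma}\label{ferm}
For a $c$-determinant $P$, the element $\E[P]\in\cA$ can be computed exactly in polynomial time.
\end{lemma}

\begin{proof}
The mean of $f$ over $SO(m)$ is the mean of $(1+\det V)f$ over $O(m)$, so we may work with $O(m)$. Clear denominators and interpolate in $t$ and in a shift $X_0+\lambda I$. We may then assume that all coefficients are constant and that $X_0$ is invertible. It remains to average $\det(I+SU)$, where $S=YX_0^{-1}X$.

Write $\Lambda S$ for the action of $S$ on the whole exterior algebra. Then
\[
\E\det(I+SU)=\E\tr(\Lambda S\,\Lambda U)=\tr(\Lambda S\,\Pi),
\]
where $\Pi$ is the orthogonal projection onto the invariants. The first fundamental theorem for exterior algebras \cite{Howe} says that the invariants of the orthogonal and general linear groups are generated in degree two. Here the generators are the elements $\sum_ae_a^{(i)}\wedge e_a^{(i')}$ for the pairs $i<i'$ with $U_{i'}=\overline{U_i}$. Call them $\omega_1,\omega_2,\dots$. They commute and their number is bounded. So the invariants are spanned by polynomially many monomials $\omega^\sigma$.

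Put $K(S)_{\sigma\tau}=\langle\omega^\sigma,\Lambda S\,\omega^\tau\rangle$. Then $\tr(\Lambda S\,\Pi)=\tr(K(I)^+K(S))$, where $+$ denotes the pseudoinverse. Let $\Omega_x$ be the skew-symmetric matrix of $\sum_ix_i\omega_i$. The coordinates of $\exp(\sum_i x_i\omega_i)$ are the Pfaffians of its principal submatrices. Hence
\[
\sum_{\sigma,\tau}K(S)_{\sigma\tau}\frac{x^\sigma y^\tau}{\sigma!\,\tau!}
=\sum_J\Pf(\Omega_x)_J\,\Pf(S\Omega_yS^\top)_J
=\det(I-\Omega_xS\Omega_yS^\top)^{1/2},
\]
by the Pfaffian summation identity \cite[Section 12.2]{PS}. The root is the power series with constant term $1$. It has a bounded number of variables, so the required coefficients are computable in polynomial time.
\end{proof}

\begin{lemma}\label{trunc}
Fix $e$, and suppose that all $m_j>2e+2$. Let $P$ be a $c$-determinant. One can compute in polynomial time a polynomial $P_0$ over $\cA$, of degree at most $2ec^2$ in the entries of the $V_j$ and $\overline{V_j}$, with the following property. For all matrices $y_j\in\K_j^{m_j\times e}$ and every continuous function $\psi$ of the products $V_jy_j$,
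\[
\E[P\psi]=\E[P_0\psi].
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection, for Haar measure, onto the polynomials of degree at most $2ec^2$. Put $P_0=\Pi P$. The normal equations have polynomial size, and Lemma \ref{ferm} computes their coefficients.

Let $H_j$ be the pointwise stabilizer of an $e$-dimensional subspace containing the columns of $y_j$. Let $\mathcal{E}$ be the operator of averaging over right translations by $H=\prod_jH_j$. Then $\E[f\psi]=\E[(\mathcal{E}f)\psi]$ for every $f$, and $\mathcal{E}$ commutes with $\Pi$. It suffices to show that $\Pi\mathcal{E}P=\mathcal{E}P$, for then $\mathcal{E}P=\mathcal{E}P_0$.

The function $P$ is a linear combination of minors of $U$, that is, of matrix coefficients of $\Lambda U$. For each group, the weights of $\Lambda U$ have all entries in $[-c,c]$. Only the irreducible constituents with a nonzero $H$-fixed vector contribute to $\mathcal{E}P$.

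Let $\lambda$ be the highest weight of such a constituent for one of the groups. Under restriction from order $m$ to order $m-1$, highest weights interlace \cite[Section 8.1]{GW}. Applying this $e$ times, we find $\lambda_i=0$ for $i>e$ in the case of $SO(m)$, and for $e<i\le m-e$ in the case of $U(m)$. Hence $\sum_i|\lambda_i|\le2ec$. This representation occurs in a tensor product of $\sum_i|\lambda_i|$ copies of the defining representation or its conjugate. Its matrix coefficients therefore have degree at most $2ec$. There are at most $c$ groups, which gives the assertion.
\end{proof}

For the next lemma, let $y_j,z_j\in\K_j^{m_j\times e}$, and let $y_0$ be a further real vector. Let $S_j,H_j$ be self-adjoint $e\times e$ matrices over $\K_j$. Put
\[
\alpha_j=\beta_j(m_j-2e+2)/2-2,\qquad |S|^\alpha=\prod_j(\det S_j)^{\alpha_j}.
\]
The formula below is a relative of the bosonic color-flavor transformation \cite{Z,FK}. We derive it by a Fourier representation of the Gram constraint, as in \cite[Section 3]{For}.

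\begin{lemma}\label{bos}
Fix $e$, and suppose that all $m_j\ge4e^2+2$. Let $\varphi(y_0,y,z)$ be a monomial of bounded degree in the entries and their conjugates, times $\exp(-q)$. Here $q$ is a real quadratic form with eigenvalues between $2^{-\poly}$ and $2^{\poly}$. For $S_j\ge0$ put
\[
J(S,H)=\int\varphi\,\exp\Big(-\sum_j\tr\big[(S_j+\ii H_j)y_j^*y_j+(S_j-\ii H_j)z_j^*z_j\big]\Big)\,dy_0\,dy\,dz .
\]
Then
\begin{equation}\label{decay}
|S|^\alpha\,|J(S,H)|\le2^{\poly}\prod_j(1+\|S_j+\ii H_j\|)^{-2e^2-1}
\end{equation}
and
\begin{equation}\label{dual}
\E\int\varphi(y_0,y,Vy)\,dy_0\,dy=\kappa\int_{S>0}\int|S|^\alpha J(S,H)\,dH\,dS .
\end{equation}
The constant $\kappa\le2^{\poly}$ is an explicit product of powers of $2$, of $\pi$, and of gamma values at integers and half-integers.
\end{lemma}

\begin{proof}
In real coordinates, the total exponent in $J$ has a complex symmetric matrix $W=W_0+Z$, where $W_0$ is the matrix of $q$ and $\re Z\ge0$. By Wick's formula, $J$ is a power of $\pi$, times $(\det W)^{-1/2}$, times a polynomial of bounded degree in the entries of $W^{-1}$. The singular values satisfy
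\[
\sigma_i(W)\ge\max\{\lambda_{\min}(W_0),\ \sigma_i(Z)-\|W_0\|\}\ge2^{-\poly}(1+\sigma_i(Z)).
\]
Each singular value $\tau_{jl}$ of $S_j+\ii H_j$ occurs $2\beta_jm_j$ times among those of $Z$. Hence $|J|\le2^{\poly}\prod_{j,l}(1+\tau_{jl})^{-\beta_jm_j}$. Also $\det S_j\le|\det(S_j+\ii H_j)|=\prod_l\tau_{jl}$ and $0\le\alpha_j\le\beta_jm_j/2$. This gives (\ref{decay}).

To prove (\ref{dual}) we drop the index $j$; for several groups, take products throughout. We use two standard formulas \cite{FKo}. Put $a=\beta(m-e+1)/2-1>0$. First, the image of Lebesgue measure under $y\mapsto G=y^*y$ has density $\varpi(G)=\kappa_1(\det G)^a$ on $G>0$. Extended by zero, $\varpi$ is continuous. Second,
\begin{equation}\label{gamma}
\int_{S>0}(\det S)^\alpha\exp(-2\tr SG)\,dS=\kappa_2(\det G)^{-a}.
\end{equation}

Let $\Phi(G,G')$ be the mean of $\int\varphi\,dy_0$ over independent $y$ and $z$, uniform subject to $y^*y=G$ and $z^*z=G'$. The left side of (\ref{dual}) is $\int\Phi(G,G)\varpi(G)\,dG$. For fixed $S>0$, the function $J(S,\cdot)$ is the Fourier transform of the continuous integrable function
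\[
D\mapsto\int\Phi(G+D,G)\,\varpi(G+D)\,\varpi(G)\exp(-\tr S(2G+D))\,dG .
\]
By (\ref{decay}) this transform is integrable. Fourier inversion at $D=0$ gives
\[
\int J(S,H)\,dH=\kappa_3\int\Phi(G,G)\varpi(G)^2\exp(-2\tr SG)\,dG .
\]
Multiply by $(\det S)^\alpha$ and integrate over $S$ by (\ref{gamma}). The double integral converges absolutely, since $\Phi$ decays exponentially. We obtain (\ref{dual}) with $1/\kappa=\kappa_1\kappa_2\kappa_3$.
\end{proof}

We can now prove the theorem. The product $P\overline Q$ is a $2c$-determinant. Let $l$ be the degree bound of Lemma \ref{trunc} for this product and matrices $y_j$ with $2c$ columns. Put $e=2c+l$.

First we remove the groups with $m_j<4e^2+2$. Repeated use of (\ref{hurwitz}), down to the circle groups, parametrizes each of them by boundedly many scalar variables. The entries lie in $\cA$. So do the densities, up to constants that Lemma \ref{integ} computes, and we include them in $P$. This step only adds scalar variables, on whose number $l$ and $e$ do not depend.

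Next, $Q=\det L$ for $L=\left[\begin{smallmatrix}X_0&XU\\-Y&I\end{smallmatrix}\right]$. Let $n_L$ be the order of $L$. Since $|Q|\ge2^{-b}$, we may choose $\eta=2^{-\poly}$ so that $P/Q$ is uniformly approximated, to the required accuracy, by
\[
\frac{P\overline Q}{\det(L^*L+\eta I)}=\pi^{-n_L}P\overline Q\int_{\mathbb{C}^{n_L}}\exp(-|Lu|^2-\eta|u|^2)\,du .
\]
Split $u=(u_0,u_1,\dots,u_c)$. Then $Lu$ is linear in $u$ and in the vectors $U_iu_i$. Let $y_0$ consist of the real coordinates of $u_0$. For unitary $V_j$, let the columns of $y_j$ be the $u_i$ with $U_i=V_j$ and the $\overline{u_i}$ with $U_i=\overline{V_j}$. For orthogonal $V_j$, take the real and imaginary parts of the corresponding $u_i$. For fixed $u$, the exponential depends on $V$ only through the products $V_jy_j$. By Lemma \ref{trunc}, we may replace $P\overline Q$ by a polynomial of degree at most $l$. We treat its polynomially many monomials one at a time.

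For a standard Gaussian vector $g$ over $\K_j$, we have $(V_j)_{ab}=\E_g[(V_jg)_a\overline{g_b}]$. Apply this identity or its conjugate to each factor of the monomial, with a new $g$ each time, and append $g$ as a column of $y_j$. Append unused Gaussian columns until each $y_j$ has $e$ columns. Corresponding columns of $y_j$ and $z_j=V_jy_j$ have equal norms. So we can split the terms $\eta|u_i|^2$, $i\ge1$, and the Gaussian exponents equally between $y$ and $z$. The average now has the form of the left side of (\ref{dual}), with a positive definite $q$ whose coefficients lie in $\cA$.

Apply (\ref{dual}) and substitute the Cholesky factorizations $S_j=C_j^*C_j$. Since $2\alpha_j$ is a nonnegative integer, $|S|^\alpha dS$ becomes a monomial times $dC$. Each pair $(S_j,H_j)$ has at most $2e^2$ real coordinates. So by (\ref{decay}) we may restrict $(C,H)$ to a box of side $2^{\poly}$.

What remains is an integral over a box in the boundedly many variables $(t,C,H)$. Up to an explicit constant, its integrand has the form $A/\sqrt B$, where $B$ is an odd power of $\det W$ times an even power of $\prod_i(1+t_i^2)$. In particular $|B|\ge2^{-\poly}$. As $\re W>0$, the pivots in the Gaussian elimination of $W$ have positive real parts. The required branch of $\sqrt{\det W}$ is the product of their principal square roots, so it is computable. Rescale the box and apply Lemma \ref{integ}. \qed

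\section{Proof of Theorem \ref{mean}}

We absorb $r$ into $F_1$ and $F_2$, so that $\Delta$ is uniform on $\cB_1$. We first bound the probability that the eigenvalue count is ill-conditioned.

\begin{lemma}\label{remez}
Let $g\ne0$ be a polynomial in the real coordinates of $\Delta$, of degree at most $D=\poly$, whose coefficients are rational with a common denominator at most $2^{\poly}$. Then $\Pr\{|g(\Delta)|<\theta\}\le2^{-b}$ for some $\theta=2^{-\poly}$.
\end{lemma}

\begin{proof}
The grid $(dD)^{-1}\{0,\dots,D\}^d$ lies in $\cB_1$, and $g$ is nonzero at one of its points. Hence $\sup_{\cB_1}|g|\ge2^{-\poly}$. For a measurable subset $E$ of a convex body $\cB\subset\mathbb{R}^d$, the inequality of Brudnyi and Ganzburg \cite{BG} states that
\[
\sup_{\cB}|g|\le(4d\vol\cB/\vol E)^D\sup_E|g| .
\]
Apply it to $E=\{\Delta\in\cB_1:|g|<\theta\}$.
\end{proof}

Let $a(\Delta)=\det(I-F_2\bD)$, and let $\lambda_i$ be the eigenvalues of $F(\Delta)$. The matrix $G=|a|^2F$ is polynomial in the real coordinates of $\Delta$. Write
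\begin{equation}\label{sums}
\det(xI-G\otimes I-I\otimes\overline G)=\prod_{i,j}\big(x-|a|^2(\lambda_i+\overline{\lambda_j})\big)=\sum_lg_l(\Delta)x^l .
\end{equation}
The $g_l$ are real. Let $l_0$ be the least index with $g_{l_0}\not\equiv0$, and put $g=|a|^2g_{l_0}$. These polynomials have degree $\poly$. Their common denominators and the sums of the absolute values of their coefficients are at most $2^{\poly}$. We use only these bounds, and never compute $g$.

On the set $\{g\ne0\}$, exactly $l_0$ of the sums $\lambda_i+\overline{\lambda_j}$ vanish. Under a small perturbation the nonzero sums stay nonzero, so the others stay zero. Taking $i=j$, we see that
\begin{equation}\label{const}
N\text{ is locally constant on }\{g\ne0\}.
\end{equation}

We now replace $N$ by a smooth function. Put
\[
L(s,\Delta)=\begin{bmatrix}sI-F_0&-F_1\bD\\-F_3&I-F_2\bD\end{bmatrix},\qquad
\chi=\det L=a\det(sI-F).
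\]
Let $\Gamma$ be the positively oriented boundary of the rectangle $-\sigma\le\re s\le\Omega$, $|\im s|\le\Omega$, and define
\[
\wt N(\Delta)=-\nu_0+\frac1{2\pi}\im\oint_\Gamma\frac{\overline\chi\,\partial_s\chi}{\det(L^*L+\tau I)}\,ds .
\]

\begin{lemma}\label{smooth}
Let $\eta=2^{-b}$. One can choose positive rationals $\sigma,\Omega,\tau$ of polynomial length so that the following hold.
\begin{description}
\item[(i)] $\E|\wt N-N|\le\eta$.
\item[(ii)] $\wt N$ is $2^{\poly}$-Lipschitz on $\cB_1$.
\item[(iii)] With probability at least $1-\eta$, the function $N$ is constant on the points of $\cB_1$ within $2^{-\poly}$ of $\Delta$.
\end{description}
\end{lemma}

\begin{proof}
Put $\psi=|\chi|^2/\det(L^*L+\tau I)\in[0,1]$. Then
\[
\wt N+\nu_0=\frac1{2\pi}\oint_\Gamma\psi\,\im\Big(\frac{\partial_s\chi}{\chi}\,ds\Big).
\]
Each side of $\Gamma$ subtends an angle at most $\pi$ at each root of $\chi$. So the total variation of $\im(\partial_s\chi\,ds/\chi)$ is at most $4\pi n$, and $|\wt N-N|\le3n$ for any choice of the parameters.

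By Lemma \ref{remez}, we have $|g|\ge2^{-\poly}$ outside an event of probability $\eta/(6n)$. In that case $|a|$ and $|g_{l_0}|$ are at least $2^{-\poly}$. Thus $\|F\|\le2^{\poly}$, and Cauchy's bound shows that the nonzero roots of (\ref{sums}) have modulus at least $2^{-\poly}$. So we can fix $\sigma\le1$ and $\Omega$ such that every eigenvalue has $|\lambda_i|\le\Omega-1$, and either $\re\lambda_i=0$ or $|\re\lambda_i|\ge2\sigma$. Then $\Gamma$ encloses exactly $\nu(F)$ eigenvalues, and $|\chi|\ge|a|\sigma^n$ on $\Gamma$.

On $\Gamma$ we have $\det(L^*L+\tau I)\le|\chi|^2+\tau2^{\poly}$ for all $\tau\le1$. A suitable $\tau=2^{-\poly}$ therefore gives $1-\psi\le\eta/(4n)$, and so $|\wt N-N|\le\eta/2$, outside the exceptional event. This proves (i). Statement (ii) holds because the denominator in $\wt N$ is at least $2^{-\poly}$. Statement (iii) follows from (\ref{const}), since $g$ is $2^{\poly}$-Lipschitz on the convex set $\cB_1$.
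\end{proof}

\begin{lemma}\label{cond}
Let $f_i$ be the density of the coordinate $t_i$ of Section \ref{coordS}. Given rational values of $t_1,\dots,t_{i-1}$ and a rational interval $I$ in the range of $t_i$, the number
\[
\int_If_i(t_i)\,\E[\wt N\mid t_1,\dots,t_i]\,dt_i
\]
can be computed to any number of bits in polynomial time.
\end{lemma}

\begin{proof}
The blocks whose coordinates are all fixed are rational matrices of polynomial size. The current block, if full, has the form (\ref{stage}), with two Haar matrices and at most two scalar variables. Each later block is a corner of one Haar matrix or depends on at most two scalar variables. Each side of $\Gamma$ needs one more scalar variable.

Thus $\chi$ and $\det(L^*L+\tau I)$ are determinants of sums of boundedly many products. Each product has boundedly many factors, which are matrices over $\cA$ or matrices $V_j$ and $V_j^*=V_j^{-1}$. Consider the identity
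\[
\det\begin{bmatrix}X&-Y\\Z&U\end{bmatrix}=\det U\,\det(X+YU^{-1}Z).
\]
With $U=I$ it splits a product into two shorter ones. With $U=V_j$ it removes an inverse, at the price of the factor $1/\det V_j=\det\overline{V_j}$. After boundedly many steps, both functions are $c$-determinants with $c$ bounded.

By interpolation, $\partial_s\chi(s)$ is a fixed rational linear combination of $\chi(s),\chi(s+1),\dots,\chi(s+n)$. The densities lie in $\cA$, up to constants that Lemma \ref{integ} computes. The denominator is at least $2^{-\poly}$. So Theorem \ref{ratio} applies to each of the resulting $4(n+1)$ terms.
\end{proof}

To prove the theorem, apply Lemma \ref{cond} with $i=1$ and the whole range of $t_1$, and use Lemma \ref{smooth}(i). \qed

\section{Proof of Theorem \ref{single}}

Again let $r=1$, and suppose that $M=M(1)\ge2^{-b-2}$. Take $\wt N$ from Lemma \ref{smooth}, with an accuracy $\eta$ to be fixed below. Choose $h$, polynomial in the size and $\ln(1/\eta)$, so that on each final box $\wt N$ varies by at most $\eta$, and $\Delta$ varies by less than both $\eta$ and the distance in Lemma \ref{smooth}(iii).

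The boxes visited by the algorithm form a binary tree of depth $dh$. Consider a box $v$ produced by halving the range of $t_i$. In the definition of $w(v)$, replace $N$ by $\wt N$, and freeze its arguments $t_1,\dots,t_{i-1}$ at the midpoints of their intervals. The result is the integral in Lemma \ref{cond} times the probabilities of those $i-1$ intervals. Let $\wh w(v)\ge0$ be a rational approximation, within $\eta2^{-dh}$, of its positive part. It is computable in polynomial time. The boxes at any one depth partition the whole box, so
\begin{equation}\label{level}
\sum_{v\text{ at that depth}}|\wh w(v)-w(v)|\le3\eta .
\end{equation}

Let $v_0,v_1$ be the halves of $v$. The algorithm picks $v_0$ with probability $p=\wh w(v_0)/(\wh w(v_0)+\wh w(v_1))$, where $0/0$ is read as $1/2$. The coordinates of $\Delta^\star$ lie in $v$ with probability $w(v)/M$, and then in $v_0$ with probability $w(v_0)/w(v)$. Couple the two choices optimally. Since $(1-p)\wh w(v_0)=p\,\wh w(v_1)$, the probability that the two paths first separate at $v$ is at most
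\[
\frac{|(1-p)w(v_0)-p\,w(v_1)|}M\le\frac{|\wh w(v_0)-w(v_0)|+|\wh w(v_1)-w(v_1)|}M .
\]
By (\ref{level}), the paths separate with probability at most $3dh\eta/M$. Rounding each $p$ to a dyadic number adds at most $dh\eta$. The exceptional event of Lemma \ref{smooth}(iii) has probability at most $n\eta/M$ under the law of $\Delta^\star$. As $M\le n$, we conclude that
\begin{equation}\label{couple}
\Pr\big\{N(\wh\Delta)=N(\Delta^\star)\ \text{and}\ \|\wh\Delta-\Delta^\star\|\le\eta\big\}\ge1-5ndh\eta/M .
\end{equation}
Since $h$ is polynomial in $\ln(1/\eta)$, the failure probability can be made less than $2^{-b'}$ with $\ln(1/\eta)$ polynomial in the size, $b$ and $b'$.

{\it Statement (I).} If the algorithm returns $0$ at the start, then $R\le M\le2^{-b}$. Otherwise $M\ge2^{-b-2}$, and $\wh M$ has relative error at most $\ep/3$. The variables $1/N(\Delta^\star)$ lie in $[0,1]$ and have mean at least $1/n$. By the multiplicative Chernoff bound, their average has relative error at most $\ep/3$, except with probability $\delta/2$. Choose $\eta$ so that the events (\ref{couple}) hold for all samples, except with probability $\delta/2$. Then (\ref{KL}) and $(1+\ep/3)^2\le1+\ep$ give the claim.

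{\it Statement (II).} Accept $\Delta^\star$ with probability $1/N(\Delta^\star)$. An accepted point is uniform on the violating set, and each trial succeeds with probability at least $1/n$. So $n(b+2)$ trials all fail with probability less than $2^{-b-2}$. Run these trials with $\wh\Delta$ in place of $\Delta^\star$, and use (\ref{couple}) with $\eta$ small enough. \qed

\section{Proof of Theorem \ref{curve}}

Put $\eta=2^{-b-2}$. Let $\Delta$ be uniform on $\cB_1$, so that $R(r)=\Pr\{N(r\Delta)>0\}$.

{\it The two ends.} Take $g$ from Appendix B for radius $1$. Apply Lemma \ref{remez} to its lowest and its highest nonzero homogeneous parts. With probability at least $1-\eta$, both have modulus at least $2^{-\poly}$ at $\Delta$. By Cauchy's bound, all positive roots of $r\mapsto g(r\Delta)$ then lie strictly between fixed numbers $r_-=2^{-\poly}$ and $r_+=2^{\poly}$. By (\ref{const}),
\begin{equation}\label{ends}
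|R(r)-R(r_-)|\le\eta\quad(r\le r_-),\qquad|R(r)-R(r_+)|\le\eta\quad(r\ge r_+).
\end{equation}

{\it The middle.} Put $U(r)=r^d(R(r)+\eta)$. The number $r^dR(r)\vol\cB_1$ is the volume of the violating part of $\cB_r$. Comparing volumes, as in \cite[Lemma 2]{CZA}, we get
\begin{equation}\label{mono}
1\le\frac{U(r')}{U(r)}\le1+\frac2\eta\Big[\Big(\frac{r'}r\Big)^d-1\Big],\qquad r\le r'.
\end{equation}
Also $\ln(U(r_+)/U(r_-))\le D$, where $D=d\ln(r_+/r_-)+\ln(2/\eta)=\poly$.

Let $\kappa=1+\ep/5$. At any rational radius, Theorem \ref{single} provides an estimate $\wh U$ within a factor $\kappa$ of $U$: use relative error $\ep/10$ and absolute error at most $\ep\eta/10$. Start with $[r_-,r_+]$, and bisect an interval $[r,r']$ whenever $\wh U(r')>\kappa^4\wh U(r)$.

Suppose that all estimates are correct. Each bisected interval has $U(r')>\kappa^2U(r)$. By monotonicity, at most $D/(2\ln\kappa)$ intervals are bisected at each depth. By the upper bound in (\ref{mono}), the depth is polynomial in the size, $b$ and $\ln(1/\ep)$. So the number of estimates is at most a known polynomial $m$, and all radii have polynomial length. We stop the procedure if either bound is exceeded, and we compute each estimate with failure probability $\delta/m$. All estimates are then correct with probability at least $1-\delta$.

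For $\rho$ in a final interval $[r,r']$, we have $\wh U(r)/\kappa\le U(\rho)\le\kappa^5\wh U(r)$. Define $\wh R(\rho)=\rho^{-d}\wh U(r)-\eta$ there, using either value at a common endpoint. Since $\kappa^{-5}\ge1-\ep$,
\[
|\wh R(\rho)-R(\rho)|\le\ep(R(\rho)+\eta).
\]
Extend $\wh R$ by the constants $\wh R(r_-)$ and $\wh R(r_+)$. By (\ref{ends}), the error is at most $\ep R+3\eta$ on all of $(0,\infty)$. \qed

\section{Proof of Theorem \ref{fpras}}

Scale $r$ to $1$, put $F=A+B\diag(\Delta_j)C$, and suppose that $R(1)>0$. The polynomial $\det(F\otimes I+I\otimes\overline F)$ is nonzero at $\Delta=0$, so almost surely $F$ has no imaginary eigenvalue. Hence some $\Delta\in\cB_1$ gives an eigenvalue with positive real part.

A number $s$ with $\re s>0$ is an eigenvalue for some $\Delta\in\cB_1$ exactly when there are vectors $x$ and $z$ with $|x|=1$ and $sx=Ax+Bz$, such that the blocks of $z$ and $y=Cx$ satisfy the following conditions.
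\begin{itemize}
\item For a complex full block, $|z_j|^2\le|y_j|^2$.
\item For a real full block, $Z_j^\top Z_j\le Y_j^\top Y_j$ as $2\times2$ matrices, where $Y_j=[\re y_j\ \ \im y_j]$ and $Z_j=[\re z_j\ \ \im z_j]$.
\item For a scalar block, $z_j=\xi_jy_j$ with $\xi_j\in\K_j$ and $|\xi_j|\le1$.
\end{itemize}
Replace each vector equation by the vanishing of a squared norm. Turn the inequalities, including $\re s>0$, into equations by boundedly many slack variables, and sum the squares. The system becomes one equation $p(q_1,\dots,q_c)=0$, where the $q_i$ have degree at most two, and $c$ and $\deg p$ are bounded.

By \cite[Theorem 1.2]{GP}, a nonempty real zero set of this form contains a point with a real univariate representation of polynomial degree and bit length. That is, its coordinates are rational functions of one real root of an integer polynomial, all of polynomial size. At this point $\re s\ge2^{-\poly}$. Let $\Delta^0\in\cB_1$ be an uncertainty with this eigenvalue.

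By Elsner's inequality \cite{El}, each eigenvalue of an $n\times n$ matrix $F^0$ lies within $(\|F\|+\|F^0\|)^{1-1/n}\|F-F^0\|^{1/n}$ of an eigenvalue of $F$. So for some $\theta=2^{-\poly}$, every point of $(1-\theta)\Delta^0+\theta\cB_1\subset\cB_1$ is destabilizing. Hence $R(1)\ge\theta^d$.

Finally, use Theorem \ref{single}(I) with relative error $\ep/2$ and $2^{-b}\le\ep\theta^d/2$. If $R(1)=0$, then $M(1)=0$ and the algorithm returns $0$. \qed

\section{Proof of Theorem \ref{hard}}

Take a graph without loops on the vertices $1,\dots,v$, and let $2\le k\le v$. Let $E$ be the set of ordered pairs of adjacent vertices. Put $r=v+1$, $\theta=4^{-|E|}/2$ and
\[
F(\xi)=\theta-\sum_{1\le i<j\le k}\ \prod_{(a,a')\in E}\big[(\xi_i-a)^2+(\xi_j-a')^2\big].
\]
The rules for sums and products give a representation (\ref{lft}) of polynomial size. Grouping the copies of each $\xi_i$ leaves $k$ repeated real scalar blocks.

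If $\dot x=F(\xi)x$ is not stable, then each product is less than $4^{-|E|}$, and so has a factor less than $1/4$. The integers nearest to $\xi_1,\dots,\xi_k$ are then pairwise adjacent. Thus $R(r)=0$ when there is no clique of size $k$.

If $\xi$ lists the vertices of a clique, then $F(\xi)=\theta$. Since $F$ is $2^{\poly}$-Lipschitz on $\cB_r$, we get $R(r)\ge2^{-b_0}$, with $b_0$ an explicit polynomial in $v$. Take $b=b_0+3$. The estimate is at most $2^{-b}$ in the first case and at least $3\cdot2^{-b}$ in the second. \qed

\begin{thebibliography}{99}

\bibitem{ABL} R. J. ADLER, J. H. BLANCHET, AND J. LIU, ``Efficient Monte Carlo for high excursions of Gaussian random fields,'' {\it Annals of Applied Probability}, vol. 22, pp. 1167--1214, 2012.

\bibitem{BLT} B. R. BARMISH, C. M. LAGOA, AND R. TEMPO, ``Radially truncated uniform distributions for probabilistic robustness of control systems,'' {\it Proc. American Control Conference}, pp. 853--857, 1997.

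\bibitem{Bar} A. I. BARVINOK, ``Feasibility testing for systems of real quadratic equations,'' {\it Discrete and Computational Geometry}, vol. 10, pp. 1--13, 1993.

\bibitem{BPR} S. BASU, R. POLLACK, AND M.-F. ROY, {\it Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{BN} G. BINYAMINI AND D. NOVIKOV, ``Complex cellular structures,'' {\it Annals of Mathematics}, vol. 190, pp. 145--248, 2019.

\bibitem{BYDM} R. D. BRAATZ, P. M. YOUNG, J. C. DOYLE, AND M. MORARI, ``Computational complexity of $\mu$ calculation,'' {\it IEEE Transactions on Automatic Control}, vol. 39, pp. 1000--1002, 1994.

\bibitem{BG} YU. A. BRUDNYI AND M. I. GANZBURG, ``On an extremal problem for polynomials in $n$ variables,'' {\it Mathematics of the USSR-Izvestiya}, vol. 7, pp. 345--356, 1973.

\bibitem{CDT} G. C. CALAFIORE, F. DABBENE, AND R. TEMPO, ``Randomized algorithms for probabilistic robustness with real and complex structured uncertainty,'' {\it IEEE Transactions on Automatic Control}, vol. 45, pp. 2218--2235, 2000.

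\bibitem{CZA} X. CHEN, K. ZHOU, AND J. L. ARAVENA, ``Probabilistic robustness analysis --- risks, complexity and algorithms,'' arXiv:0707.0828, 2007.

\bibitem{DS} P. DIACONIS AND M. SHAHSHAHANI, ``The subgroup algorithm for generating uniform random variables,'' {\it Probability in the Engineering and Informational Sciences}, vol. 1, pp. 15--32, 1987.

\bibitem{DFK} M. DYER, A. FRIEZE, AND R. KANNAN, ``A random polynomial-time algorithm for approximating the volume of convex bodies,'' {\it Journal of the ACM}, vol. 38, pp. 1--17, 1991.

\bibitem{El} L. ELSNER, ``An optimal bound for the spectral variation of two matrices,'' {\it Linear Algebra and its Applications}, vol. 71, pp. 77--80, 1985.

\bibitem{FKo} J. FARAUT AND A. KOR\'ANYI, {\it Analysis on Symmetric Cones}, Oxford University Press, 1994.

\bibitem{For} P. J. FORRESTER, ``Quantum conductance problems and the Jacobi ensemble,'' arXiv:math-ph/0601024, 2006.

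\bibitem{FK} Y. V. FYODOROV AND B. A. KHORUZHENKO, ``On absolute moments of characteristic polynomials of a certain class of complex random matrices,'' arXiv:math-ph/0602032, 2006.

\bibitem{GW} R. GOODMAN AND N. R. WALLACH, {\it Symmetry, Representations, and Invariants}, Springer, 2009.

\bibitem{GP} D. GRIGORIEV AND D. V. PASECHNIK, ``Polynomial-time computing over quadratic maps I: sampling in real algebraic sets,'' {\it Computational Complexity}, vol. 14, pp. 20--52, 2005.

\bibitem{Howe} R. HOWE, ``Remarks on classical invariant theory,'' {\it Transactions of the American Mathematical Society}, vol. 313, pp. 539--570, 1989.

\bibitem{JVV} M. R. JERRUM, L. G. VALIANT, AND V. V. VAZIRANI, ``Random generation of combinatorial structures from a uniform distribution,'' {\it Theoretical Computer Science}, vol. 43, pp. 169--188, 1986.

\bibitem{KLM} R. M. KARP, M. LUBY, AND N. MADRAS, ``Monte-Carlo approximation algorithms for enumeration problems,'' {\it Journal of Algorithms}, vol. 10, pp. 429--448, 1989.

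\bibitem{KP} S. KHATRI AND P. A. PARRILO, ``Guaranteed bounds for probabilistic $\mu$,'' {\it Proc. IEEE Conference on Decision and Control}, 1998.

\bibitem{LMS} P. LAIREZ, M. MEZZAROBBA, AND M. SAFEY EL DIN, ``Computing the volume of compact semi-algebraic sets,'' arXiv:1904.11705, 2019.

\bibitem{PS} A. PRESSLEY AND G. SEGAL, {\it Loop Groups}, Oxford University Press, 1986.

\bibitem{TRB} S. THAI, C. ROOS, AND J.-M. BIANNIC, ``Probabilistic $\mu$-analysis for stability and $H_\infty$ performance verification,'' {\it Proc. American Control Conference}, 2019.

\bibitem{WF} Y. WEI AND Y. V. FYODOROV, ``On the mean density of complex eigenvalues for an ensemble of random matrices with prescribed singular values,'' arXiv:0809.2726, 2008.

\bibitem{Yom} Y. YOMDIN, ``Analytic reparametrization of semi-algebraic sets,'' {\it Journal of Complexity}, vol. 24, pp. 54--76, 2008.

\bibitem{ZDG} K. ZHOU, J. C. DOYLE, AND K. GLOVER, {\it Robust and Optimal Control}, Prentice Hall, 1996.

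\bibitem{Z} M. R. ZIRNBAUER, ``Supersymmetry for systems with unitary disorder: circular ensembles,'' {\it Journal of Physics A}, vol. 29, pp. 7113--7136, 1996.

\end{thebibliography}
\end{document}
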